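# A SHORT PROOF, AND A CORRECTION, FOR PATH-DRIVEN INDEPENDENCE TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Path-Driven Independence Testing (PIT) algorithm and its two blocked-path variants learn a Bayesian network while skipping some of the conditional independence (CI) tests of PC. The main theorem of the paper introducing them says that all three recover the equivalence class of the true network. Its proof rests on four lemmas and a family of specially defined separators, and is written for one of the algorithms. We give one argument for all three, based on a three-case inspection of a path and a counting step. For PIT, it proves the theorem as stated. For the two variants, the printed statement is false: on a twelve-node network, both keep a superfluous edge even with exact CI tests. The cause is a set identity that the original paper asserts but its subroutine does not guarantee. We prove the theorem whenever that identity holds, and hence for every distribution admitting a perfect map once one line of the pseudocode is changed.

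## 1 INTRODUCTION

Constraint-based structure learning recovers a directed acyclic graph (DAG), up to equivalence, from the conditional independencies of a distribution (Koller & Friedman, 2009). The PC algorithm does so by thinning a complete graph. It deletes the edge between $X$ and $Y$ when some set of neighbors of one of them renders the two independent (Spirtes et al., 2000). The number of such sets grows exponentially with the degree.

Several methods consult the paths of the current graph when choosing these sets. The PC\* algorithm conditions only on neighbors lying on a path between the tested pair (Spirtes et al., 2000, Chapter 5). Others use minimum cut sets (Abellán et al., 2006), require separating sets to agree with the final graph (Li et al., 2019), or block paths recursively (Ramsey et al., 2025). The closest work, and our subject, is *the PIT paper* (Anonymous, n.d.). Its Algorithm 1, PIT, uses the same restriction as PC\*. Its Algorithms 2 and 5, BPIT and Opt. BPIT, also observe a fixed set of nodes and search only among the remaining relevant neighbors.

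Theorem 1 of the PIT paper asserts that the three algorithms are sound and complete. The proof there is the only one we know of that addresses the blocked-path variants. It builds a family of separators in the true DAG out of several kinds of blockable sets, shows that each member separates, and then matches the sets computed in the current graph to a member of the family. Opt. BPIT, which searches a narrower range of sizes than BPIT, receives no argument of its own.

In this paper, we check directly that the set the algorithm tests is a separating set, so neither the family nor the matching is needed. One inequality then shows that all three algorithms reach this set. The proof uses no lemma of the PIT paper and does not assume the correctness of PC or PC\*. Its only outside ingredient is the classical description of equivalent DAGs. The inequality also shows why the printed theorem cannot be proved in full: BPIT and Opt. BPIT may skip the one size at which they would succeed. We give a counterexample and two one-line repairs.

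## 2 BACKGROUND

Let $P$ be the joint distribution of a finite set of variables $\mathcal X$. Paths have distinct nodes and may traverse edges in either direction. An interior node of a path in a DAG is a *collider* if both of its edges on the path point into it. An *immorality* is a triple $X\to Z\leftarrow Y$ with $X$ and $Y$ non-adjacent. Every node counts as its own descendant. A DAG is a *perfect map (P-map)* for $P$ if its d-separations (Definition 3 in the appendix) are exactly the conditional independencies of $P$.

**Assumption 1** *The distribution $P$ has a P-map $\mathcal D$, and every CI test is answered correctly.*

An *extension* of a partially directed acyclic graph (PDAG) is a DAG obtained by orienting its undirected edges without creating a new immorality. A *P-map class PDAG* for $P$ is a PDAG that has an extension and whose extensions are all P-maps for $P$. We use the following result of Verma & Pearl (1990): *two DAGs have the same d-separations if and only if they have the same skeleton and the same immoralities.*

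The algorithms share the outline of PC. They start from the complete undirected graph $\mathcal G$ and run iterations $m=0,1,\dots$ while some degree exceeds $m$. Each iteration *visits* every ordered pair $(X,Y)$ that is still adjacent and tests a list of conditioning sets, none containing $X$ or $Y$. If $X\perp Y\mid\mathcal S$ for a listed set $\mathcal S$, the edge is deleted and $\mathcal S\cap\mathrm{Adj}(\mathcal G,X)$ is stored as the *Sepset* of the pair. In PC, the list consists of the $m$-element subsets of $\mathrm{Adj}(\mathcal G,X)\setminus\{Y\}$.

Afterwards, each triple $X-Z-Y$ with non-adjacent ends is oriented as an immorality exactly when $Z$ is outside the Sepset of its ends. The remaining rules orient an edge only when the opposite direction would create a directed cycle or a new immorality (Spirtes et al., 2000).

**Example 1** *Let $\mathcal D$ consist of $X$, $Y$, and two branches $\{V_i,A_i,Z_i,Q_i,F_i\}$, $i=1,2$, with edges*
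$$Y\to V_i\to Z_i\to X,\qquad V_i\leftarrow A_i\to Z_i,\qquad Z_i\leftarrow Q_i\to F_i\to X .$$
*The four parents of $X$ d-separate it from $Y$, so PC deletes $X-Y$ by iteration 4.*

## 3 CORRECTNESS OF PATH-DRIVEN INDEPENDENCE TESTING

### 3.1 THE IDEA

What must be observed to separate $X$ from a non-descendant $Y$? Suppose that the other nodes fall into two parts with no edge between them. A path from $X$ to $Y$ then runs through only one part, so the parts can be treated differently. In one, we observe parents of $X$. In the other, we observe two consecutive nodes of every path. Both devices come from the PIT paper, and we need only the following about them.

**Definition 1 (Essential parents)** *For $X$ and $Y$ non-adjacent in $\mathcal D$, the set $\mathcal E$ consists of the parents of $X$ that are the second node of some path from $X$ to $Y$ in $\mathcal D$.*

**Definition 2 (Split and blocking set)** *A* split *of an undirected graph $\mathcal G$ at $(X,Y)$ is a partition of $\mathcal X\setminus\{X,Y\}$ into sets $\mathcal W$ and $\mathcal C$, possibly empty, with no edge of $\mathcal G$ between them. A* blocking set *is a set $\mathcal B\subseteq\mathcal C$ containing two consecutive nodes of every path from $X$ to $Y$ in $\mathcal G$ whose interior is nonempty and lies in $\mathcal C$.*

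**Lemma 1** *Let $X$ and $Y$ be non-adjacent in $\mathcal D$, with $Y$ not a descendant of $X$. Let $\mathcal G$ contain the skeleton of $\mathcal D$. For every split $(\mathcal W,\mathcal C)$ of $\mathcal G$ at $(X,Y)$ and every blocking set $\mathcal B$, the set $(\mathcal E\cap\mathcal W)\cup\mathcal B$ d-separates $X$ and $Y$ in $\mathcal D$.*

The lemma applies to the current graph, however many superfluous edges it has. It remains to see that $\mathcal E\cap\mathcal W$ is eventually tried, although $\mathcal W$ changes during the run. We show that this happens at the first iteration $m$ with $|\mathcal E\cap\mathcal W|\le m$. All proofs are in the appendix.

### 3.2 THE ALGORITHMS

At a visit to $(X,Y)$, the algorithms of the PIT paper use the following sets.

- $\mathcal N$ consists of the nodes of $\mathrm{Adj}(\mathcal G,X)\setminus\{Y\}$ that are reachable from $Y$ in $\mathcal G\setminus\{X\}$.
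- $\mathcal W$ is the union of the components of $\mathcal G\setminus\{X,Y\}$ that contain a common neighbor of $X$ and $Y$, and $\mathcal C$ is the union of the other components. This is a split.
- $\bar{\mathcal W}$ is the value of $\mathcal W$ at the previous visit to $(X,Y)$, and is initially empty.
- $\mathcal B$ is computed by Algorithm 4 of that paper. Let $\mathcal R'$ be the set of nodes reachable from $Y$ after deleting $\mathcal W$ and $\mathrm{Adj}(\mathcal G,X)\setminus\{Y\}$. Each $Z\in\mathrm{Adj}(\mathcal G,X)\cap\mathcal C$ with a neighbor in $\mathcal C\cap\mathcal R'$ is placed in $\mathcal B$, together with all its neighbors in $\mathcal C$.
- $\mathcal K=\mathcal B\cap\mathrm{Adj}(\mathcal G,X)$ is the set of neighbors counted toward the size $m$.

The sets may be computed from the graph at the time of the visit or from the graph at the start of the iteration. Our results hold under both conventions. The visit tests $X\perp Y\mid\mathcal B\cup\mathcal U$ for the candidates $\mathcal U$ in Table 1. PIT blocks nothing, so for PIT we put $\mathcal W=\mathcal X\setminus\{X,Y\}$ and $\mathcal C=\mathcal B=\mathcal K=\emptyset$ instead.

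Table 1: Candidates at iteration $m$.

| METHOD | $\mathcal U$ IS A SUBSET OF | SMALLEST SIZE | LARGEST SIZE |
|---|---|---|---|
| PIT | $\mathcal N$ | $m$ | $m$ |
| BPIT | $\mathcal W\cap\mathrm{Adj}(\mathcal G,X)$ | $m-\lvert\mathcal K\rvert$ | $m$ |
| Opt. BPIT | $\mathcal W\cap\mathrm{Adj}(\mathcal G,X)$ | $m-\lvert\mathcal K\cap\bar{\mathcal W}\rvert$ | $m$ |

**Lemma 2** *The set $\mathcal B$ computed by Algorithm 4 is a blocking set.*

Section 3.2 of the PIT paper asserts that $\mathcal N\setminus\mathcal B=\mathcal W\cap\mathrm{Adj}(\mathcal G,X)$, and its proof uses the corresponding identity for essential parents. We need only the consequence
$$\mathcal N\setminus\mathcal W\subseteq\mathcal K, \tag{1}$$
which says that every relevant neighbor withdrawn from the search is counted. For PIT, (1) is trivial. Algorithm 4 does not guarantee it, since that algorithm can omit a neighbor of $X$ that reaches $Y$ only through another neighbor. Either of the following changes enforces (1) and keeps $\mathcal B$ a blocking set.

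- **Repair A.** Keep $\mathcal B$, and use $\mathcal K=\mathcal N\setminus\mathcal W$ in the size range.
- **Repair B.** Add $\mathcal N\setminus\mathcal W$ to the output $\mathcal B$ of Algorithm 4, and keep Algorithms 2 and 5 exactly as printed.

### 3.3 EXAMPLE

**Example 1 (revisited)** *Suppose that at iteration 4, $\mathcal G$ is the true skeleton plus $X-Y$. At the visit to $(X,Y)$,*
$$\mathcal W=\emptyset,\qquad \mathcal N=\{Z_1,F_1,Z_2,F_2\},\qquad \mathcal B=\{Z_i,V_i,A_i,Q_i: i=1,2\}.$$
*By Lemma 1, the candidate $\mathcal U=\emptyset$ would delete the edge. However, the printed set $\mathcal K=\{Z_1,Z_2\}$ violates (1), and only candidates of size at least two are allowed. No test is performed. After either repair, $|\mathcal K|=4$ and the range of BPIT includes size zero.*

This situation arises in an actual run.

**Proposition 1** *Let the DAG of Example 1 be a P-map for $P$, and let both loops over the variables follow an order that begins with $Y,X$. With exact CI tests, the unrepaired BPIT and Opt. BPIT both keep the edge $X-Y$. Hence, neither outputs a P-map class PDAG for $P$.*

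Such a $P$ exists, because every DAG is a P-map for some discrete distribution (Meek, 1995).

### 3.4 SOUNDNESS, COMPLETENESS, AND COMPLEXITY

**Theorem 1** *Let Assumption 1 hold, and let the pairs and candidates be processed in any order. Then PIT outputs a P-map class PDAG for $P$. So do BPIT and Opt. BPIT, provided that at every visit $\mathcal B$ is a blocking set and (1) holds. In particular, they always do so after Repair A or Repair B.*

The repaired algorithms list no more candidates at a visit than PC would on the same graph. Indeed, $\mathcal K\subseteq\mathcal C\cap\mathrm{Adj}(\mathcal G,X)$, so each candidate can be padded with nodes of $\mathcal K$ to an $m$-element subset of $\mathrm{Adj}(\mathcal G,X)\setminus\{Y\}$. Intersecting this subset with $\mathcal W$ recovers the candidate.

## 4 CONCLUSION

The correctness of path-driven testing comes down to two facts. The set $(\mathcal E\cap\mathcal W)\cup\mathcal B$ separates at every stage of the run, and under (1) the size of $\mathcal E\cap\mathcal W$ cannot skip past the searched range. This proves the theorem for PIT as stated, and for BPIT and Opt. BPIT after a one-line correction without which it is false. Our results concern exact CI tests, and we have not examined the effect of the repairs on finite samples.

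## REFERENCES

J. Abellán, M. Gómez-Olmedo, and S. Moral. Some variations on the PC algorithm. In *Third European Workshop on Probabilistic Graphical Models*, 2006.

Anonymous. The Path-Driven Independence Testing (PIT) algorithm. Manuscript, n.d.

D. Koller and N. Friedman. *Probabilistic Graphical Models: Principles and Techniques*. MIT Press, 2009.

H. Li, V. Cabeli, N. Sella, and H. Isambert. Constraint-based causal structure learning with consistent separating sets. In *Advances in Neural Information Processing Systems*, 2019.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Uncertainty in Artificial Intelligence*, 1995.

J. Ramsey, B. Andrews, and P. Spirtes. Efficient latent variable causal discovery: Combining score search and targeted testing. arXiv:2510.04263, 2025.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

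T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence*, 1990.

## A APPENDIX

**Definition 3 (d-separation)** *A set $\mathcal S\subseteq\mathcal X\setminus\{X,Y\}$* blocks *a path between $X$ and $Y$ in $\mathcal D$ if some interior non-collider belongs to $\mathcal S$ or some collider has no descendant in $\mathcal S$. It* d-separates *$X$ and $Y$ if it blocks every such path.*

**Proof of Lemma 1.** Put $\mathcal S=(\mathcal E\cap\mathcal W)\cup\mathcal B$, and take a path from $X$ to $Y$ in $\mathcal D$. It is also a path in $\mathcal G$. Its interior is nonempty and connected, so it lies wholly in $\mathcal C$ or wholly in $\mathcal W$.

1. *The interior lies in $\mathcal C$.* Two consecutive interior nodes belong to $\mathcal B$. The tail of the edge between them is a non-collider in $\mathcal S$.
2. *The interior lies in $\mathcal W$ and the path begins $X\leftarrow Z$.* Then $Z$ is a non-collider in $\mathcal E\cap\mathcal W$.
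3. *The interior lies in $\mathcal W$ and the path begins $X\to Z$.* Since $Y$ is not a descendant of $X$, the path has a collider. The first one, $V$, is a descendant of $X$ other than $X$. So a directed path from $V$ meets neither $X$, nor a parent of $X$, nor $Y$. It therefore stays in $\mathcal W\setminus\mathcal E$, and $V$ has no descendant in $\mathcal S$.

In each case, $\mathcal S$ blocks the path. $\square$

The first case is the observation behind Lemma 3 of the PIT paper. The other two adapt the textbook argument that the parents of a node separate it from its other non-descendants.

**Proof of Lemma 2.** Take a path from $X$ to $Y$ in $\mathcal G$ with nonempty interior in $\mathcal C$, and let $Z$ be its last interior node adjacent to $X$. As $\mathcal C$ contains no common neighbor of $X$ and $Y$, the next node $Z'$ is also interior. The rest of the path shows that $Z'\in\mathcal R'$. Hence, $Z,Z'\in\mathcal B$. $\square$

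**Proof of Theorem 1.** The algorithms terminate because degrees are less than $|\mathcal X|$. Adjacent nodes of $\mathcal D$ are never d-separated, so $\mathcal G$ always contains the skeleton of $\mathcal D$.

(skeleton) Suppose that an edge $X-Y$ absent from $\mathcal D$ is never deleted. By acyclicity, we may name its ends so that $Y$ is not a descendant of $X$. Since $\mathcal G$ contains the skeleton, $\mathcal E\subseteq\mathcal N$ throughout. Thus, $X$ always has more than $|\mathcal E|$ neighbors, and $(X,Y)$ is visited in each of the iterations $0,\dots,|\mathcal E|$. Index the sets at these visits by the iteration, and put $\mathcal W_{-1}=\emptyset$ and $\mathcal U_j=\mathcal E\cap\mathcal W_j$.

Let $m\ge0$ be the least index with $|\mathcal U_m|\le m$. It exists, since the index $|\mathcal E|$ qualifies. Then $|\mathcal U_{m-1}|\ge m$, by minimality if $m>0$ and trivially if $m=0$. Every node of $\mathcal U_{m-1}\setminus\mathcal U_m$ lies in $\mathcal W_{m-1}$ and in $\mathcal N_m\setminus\mathcal W_m$, hence in $\mathcal K_m\cap\mathcal W_{m-1}$ by (1). Therefore,
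$$m-|\mathcal K_m\cap\mathcal W_{m-1}|\ \le\ |\mathcal U_m|\ \le\ m .$$
Also, $\mathcal U_m\subseteq\mathcal N_m\cap\mathcal W_m$. So $\mathcal U_m$ is a candidate, whichever row of Table 1 is being run (for PIT, recall that $\mathcal K_m=\emptyset$). By Lemma 1, its test deletes the edge, a contradiction.

(orientation) Let $X-Z-Y$ be a path in the skeleton with non-adjacent ends, and let $\mathcal S$ be the tested set from which their Sepset was stored. As $\mathcal S$ blocks this path, $Z$ is a collider exactly when $Z\notin\mathcal S$. Since $Z$ is always adjacent to both ends, it is in the Sepset exactly when it is in $\mathcal S$. So the triples oriented as immoralities are those of $\mathcal D$. By induction, each later arrow also agrees with $\mathcal D$, which has no directed cycle and no further immorality. Hence, $\mathcal D$ is an extension of the output. Every extension has the skeleton and immoralities of $\mathcal D$, and is thus a P-map by the result of Verma & Pearl (1990).

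Finally, both repairs give (1) by construction. Under both, $\mathcal B$ is a subset of $\mathcal C$ containing the set of Lemma 2, so it is a blocking set. $\square$

**Proof of Proposition 1.** We first bound the sizes of the separating sets and then follow the run.

(sizes) A set that d-separates $X$ and $Y$ contains $V_i$ or $Z_i$ for each $i$. If $V_i$ is its only node in branch $i$, it fails to block $Y\to V_i\leftarrow A_i\to Z_i\to X$. If $Z_i$ is its only node there, it fails to block $Y\to V_i\to Z_i\leftarrow Q_i\to F_i\to X$. So it has at least four nodes.

Now let $T\in\{V_i,A_i,Q_i\}$, and let $j$ index the other branch. A set that d-separates $T$ and $X$ contains $Z_i$, because of $T\to Z_i\to X$. Consider the paths
$$Q_i\to F_i\to X\qquad\text{and}\qquad V_i\leftarrow Y\to V_j\to Z_j\to X,$$
each prefixed by $T\to Z_i\leftarrow$ unless it already starts at $T$. They have no collider and no common interior node other than $Z_i$, so blocking them takes two more nodes. Thus, the set has at least three nodes. The set $\{Z_i,F_i,Y\}$ suffices, since every path from $T$ to $X$ ends in $Z_i\to X$, ends in $F_i\to X$, or passes through the parentless node $Y$.

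(iterations 0 to 2) Call a visit *plain* if $\mathcal C=\emptyset$. Then $\mathcal B=\mathcal K=\emptyset$, and the visit tests the same sets as PC. While $X$ is adjacent to all other nodes, every visit is plain. Indeed, for a pair not containing $X$, the node $X$ is a common neighbor adjacent to all remaining nodes. For a pair $\{X,T\}$, each component of $\mathcal G\setminus\{X,T\}$ contains a neighbor of $T$, because $\mathcal D\setminus\{X\}$ is connected. By the size bounds, no plain visit with $m\le2$ deletes an edge at $X$. So all visits in these iterations are plain.

These visits delete every superfluous edge not at $X$. To see this, note that $X$ has no children, so a set omitting $X$ blocks all paths through $X$. Hence, $Z_i$ is d-separated from $F_i$ by $\{Q_i\}$ and from its other non-neighbors by $\{V_i,A_i\}$. In each remaining pair, both nodes have at most two parents, and Lemma 1 with $\mathcal C=\emptyset$ gives a separating set among the parents of one of them.

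(iteration 3) In the chosen order, $(Y,X)$ and $(X,Y)$ are visited before any other pair containing $X$. These two visits are plain, and they fail because four nodes are needed. For $T\in\{V_i,A_i,Q_i\}$, the visit to $(X,T)$ is plain as well: every component of $\mathcal G\setminus\{X,T\}$ contains a common neighbor, namely $Z_i$, or $Y$ when $T=V_i$, or $F_i$ when $T=Q_i$. That visit lists $\{Z_i,F_i,Y\}$ and deletes $X-T$. The iteration therefore ends with the true skeleton plus $X-Y$.

(iterations $m\ge4$) Now $X$ and $Y$ have no common neighbor, so $\mathcal W=\emptyset$ and the only possible candidate is $\emptyset$. At $(Y,X)$, we have $\mathcal K\subseteq\{V_1,V_2\}$. At $(X,Y)$, we have $\mathcal C\cap\mathcal R'=\{V_1,A_1,V_2,A_2\}$, which gives $\mathcal B=\{Z_i,V_i,A_i,Q_i:i=1,2\}$ and $\mathcal K=\{Z_1,Z_2\}$. In both directions, both algorithms require $|\mathcal U|\ge m-2>0$. The edge $X-Y$ is never tested again and remains in the output. Any extension of the output then has $X$ adjacent to $Y$, although they are conditionally independent under $P$, so it is not a P-map. $\square$
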